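\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,epigraph}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\K}{\mathbb{K}}

\title{Statistical Games in Balance \\ \large A short route to the equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Brief introduction}

\epigraph{\textit{Simplify, simplify.}}{H. D. Thoreau, \textit{Walden}}

In the Statistical games of Konczer \cite{Konczer}, one player hides a binary
sequence belonging to one of two scenarios. The other inspects a few bits and
bets on the scenario (Def.~\ref{def:game}). The central result of that work,
\cite[Thm.~5.1]{Konczer}, gives the equilibrium for a gambler with relative
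risk aversion $\gamma$. This note proves it from one observation: \emph{as the
prior of scenario A grows, the best bet does strictly better in A and strictly
worse in B}. The two expected utilities therefore cross exactly once, and the
crossing is the equilibrium (Theorem~\ref{thm:main}).

The original proof rewrites the equality of these utilities as a fixed point
equation in the log-odds, differentiates the map, bounds the derivative and
applies Banach's theorem. The bound requires both scenarios to allow the same
observations. The other games are left to a convexity argument, which is
carried out only for logarithmic utility. The present proof needs the sign of
one elementary derivative and the intermediate value theorem. It treats equal
and unequal supports together, and it contains the theorem on Bayesian games
\cite[Thm.~3.2]{Konczer} as the case $\gamma=1$. The same ideas give the
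theorems on Fisher games and on the limit $\gamma\to0$
\cite[Thms.~2.1, 5.2]{Konczer} (Section~\ref{sec:fisher}).

One claim of the original statement needs a correction. The Nash equilibrium
is said to be unique, and taken literally this is false; counterexamples are
given in Sections~\ref{sec:trivial} and~\ref{sec:unique}. We prove that, unless
the sample always reveals the scenario, all equilibria have the same prior and
the same bets. They can differ only in how positions and sequences are
randomized.

The ingredients have a long history. That a Bayes rule of constant risk is
minimax is a basic principle of decision theory \cite{Wald,HL}, and the
symmetry argument for random sampling is also classical \cite{BG}. The best bet
for a given prior is Kelly's when $\gamma=1$ \cite{Kelly}. In general $-u_\gamma$
below is the $\alpha$-loss with $\alpha=1/\gamma$, and the best bet is its
tilted posterior \cite{Liao,Sypherd}. Kamatsuka \cite{Kamatsuka} uses these
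rules for two hypotheses, with either the prior or one of the errors prescribed.
The Fisher policy is a likelihood ratio test \cite{NP}. A least favourable
prior is usually obtained from a minimax theorem \cite{GD,Vangala}, or by
maximizing the concave Bayes risk and examining its tangent at the maximum
\cite{Poor}. The saving here comes from finding the crossing first, by
monotonicity, after which the extremal property of the prior takes one line.
None of the cited results is assumed in the proofs.

\tableofcontents

\section{Betting with relative risk aversion}

\subsection{Description of the game}

Fix integers $0\le N\le M$ and $0\le K_A\le K_B\le M$. For $\gamma\ge0$ let
\[
u(c)=u_\gamma(c)=\frac{c^{1-\gamma}-1}{1-\gamma}\quad(\gamma\ne1),
\qquad u_1(c)=\log c ,
\]
extended to $c=0$ by its limit, which may be $-\infty$. In all cases $u(1)=0$
and $u'(c)=c^{-\gamma}>0$ for $c>0$. We use the convention $0\cdot(-\infty)=0$.

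\begin{definition}[Statistical game \cite{Konczer}]\label{def:game}
The players move simultaneously.
\begin{itemize}
\item Player~2 selects a scenario $\theta\in\{A,B\}$ and a sequence
      $x\in\{0,1\}^M$ with $K_\theta$ ones.
\item Player~1 selects a set $S$ of $N$ positions and a rule
      $\phi:\{0,1\}^N\to[0,1]$. She stakes the fraction $\phi(x_S)$ of her
      capital on A, and the rest on B.
\end{itemize}
The game is zero-sum. Player~1 receives $u(c)$, where $c$ is the fraction
staked on $\theta$.
\end{definition}

\begin{remark}
In \cite{Konczer} the winning stake is doubled. This does not change the
equilibria, because $u(2c)=2^{1-\gamma}u(c)+u(2)$. The case $\gamma=1$ is
called the Bayesian game there.
\end{remark}

Mixed strategies are arbitrary Borel probability measures on the actions.
Payoffs lie in $[-\infty,0]$, so the expected payoff $W(\sigma_1,\sigma_2)$ of
Player~1 is always defined. A Nash equilibrium is a saddle point of $W$.

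\paragraph{Notation:}
If $S$ is uniform, then for any fixed sequence of scenario A or B the sample
contains $k$ ones with probability
\[
a_k=\frac{\binom{K_A}{k}\binom{M-K_A}{N-k}}{\binom MN}
\qquad\text{or}\qquad
b_k=\frac{\binom{K_B}{k}\binom{M-K_B}{N-k}}{\binom MN},
\]
respectively. Let $\K_A$ and $\K_B$ be the supports of $a$ and $b$, and put
$\K=\K_A\cup\K_B$ and $\K_{AB}=\K_A\cap\K_B$. Sums over $k$ are restricted to
$\K$. The number of ones in a sample $d$ is written $|d|$. Samples with
$|d|\notin\K$ never occur, and we identify rules that differ only on them.

\subsubsection{Trivial cases}\label{sec:trivial}

If $\K_{AB}=\emptyset$, every sample reveals the scenario. Player~1 stakes
everything on it and secures the largest possible payoff, $0$. Every strategy
of Player~2 is then optimal, so these ``sure winning'' games have no
distinguished prior.

\subsection{Simplest nontrivial example}

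The game with $(N,K_A,K_B,M)=(1,0,1,2)$ shows the mechanism. Player~1 reads a
random bit. A one reveals B, and after a zero she stakes some fraction $t$
on~A. Her expected payoff is $u(t)$ in scenario A and $\frac12u(1-t)$ in
scenario B. As $t$ goes from $0$ to $1$, the first rises to $0$ and the second
falls from $0$, so they meet once. For $\gamma=1$ they meet where $t^2=1-t$,
which gives the stake $(\sqrt5-1)/2$ found in \cite{Konczer}.

\subsection{Equilibrium solution of the general case}

\paragraph{The Ansatz:}
For a prior $P\in[0,1]$ and splitting ratios $q\in[0,1]^{\K}$, consider the
following strategies.
\begin{center}
\begin{tabular}{p{0.4\textwidth}|p{0.4\textwidth}}
\hline
Player~1: $\sigma_1(q)$ & Player~2: $\sigma_2(P)$\\
\hline
Draw $S$ uniformly. On seeing $k$ ones, stake $q_k$ on A. &
Take A with probability $P$, and B otherwise. Draw the sequence uniformly
within the scenario.\\
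\hline
\end{tabular}
\end{center}

\paragraph{Expected utilities:}
Define
\[
U_A(q)=\sum_k a_k\,u(q_k),\qquad U_B(q)=\sum_k b_k\,u(1-q_k),
\]
\[
f_{P,k}(t)=P\,a_k\,u(t)+(1-P)\,b_k\,u(1-t).
\]
If $\tau_2$ is \emph{any} strategy that selects A with probability $P$, then
\begin{equation}\label{eq:one}
W(\sigma_1(q),\tau_2)=P\,U_A(q)+(1-P)\,U_B(q)=\sum_k f_{P,k}(q_k).
\end{equation}
On a fixed set $S$, a uniform sequence of scenario A shows a given pattern with
$k$ ones with probability
$\binom{M-N}{K_A-k}/\binom{M}{K_A}=a_k/\binom Nk$, and likewise for B. So for
\emph{any} action $(S,\phi)$,
\begin{equation}\label{eq:two}
W((S,\phi),\sigma_2(P))=\sum_k\binom Nk^{-1}\sum_{|d|=k}f_{P,k}(\phi(d)).
\end{equation}

\begin{lemma}[Balance]\label{lem:balance}
If $q_k$ maximizes $f_{P,k}$ on $[0,1]$ for every $k\in\K$, and
$U_A(q)=U_B(q)=v$, then $(\sigma_1(q),\sigma_2(P))$ is a Nash equilibrium with
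value $v$.
\end{lemma}

\begin{proof}
By \eqref{eq:one}, $\sigma_1(q)$ earns $v$ against every strategy. By
\eqref{eq:two}, no action earns more than $\sum_kf_{P,k}(q_k)=v$ against
$\sigma_2(P)$.
\end{proof}

\subsubsection{Main theorem on Statistical games}

For $\gamma>0$, $0<P<1$ and $k\in\K$ put
\begin{equation}\label{eq:ratios}
p'_k(P)=\frac{(Pa_k)^{1/\gamma}}{(Pa_k)^{1/\gamma}+((1-P)b_k)^{1/\gamma}},
\qquad
U_\gamma(P)=P\,U_A(p'(P))+(1-P)\,U_B(p'(P)).
\end{equation}
As in \cite{Konczer}, the prime in $p'$ is part of the symbol. At the endpoints
set $U_\gamma(0)=U_\gamma(1)=0$, the payoff for staking everything on a known
scenario.

\begin{theorem}[Isoelastic equilibrium]\label{thm:main}
Let $\gamma>0$ and $\K_{AB}\ne\emptyset$.
\begin{enumerate}
\item[(i)] $U_\gamma$ has a unique minimizer $P^*_\gamma$ on $[0,1]$, and
      $0<P^*_\gamma<1$.
\item[(ii)] With $q^*_\gamma=p'(P^*_\gamma)$, the pair
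      $(\sigma_1(q^*_\gamma),\sigma_2(P^*_\gamma))$ is a Nash equilibrium.
\item[(iii)] In every Nash equilibrium, Player~2 selects A with probability
      $P^*_\gamma$, and the rule of Player~1 is almost surely
      $\phi(d)=q^*_{\gamma,|d|}$. In particular, the pair in (ii) is the only
      equilibrium in which the sampled set, and the sequence within each
      scenario, are uniform.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\subsection{Interpretation of uniqueness}\label{sec:unique}

Part (iii) cannot be strengthened to force uniform randomization on either
player. Start from the equilibrium in (ii).
\begin{itemize}
\item For $(N,K_A,K_B,M)=(1,1,2,4)$, let Player~2 use only $1100$ and $0011$
      in scenario B, with equal probability. Each single bit is still fair in
      that scenario, so every action of Player~1 keeps its expected payoff.
\item For $(N,K_A,K_B,M)=(2,0,1,4)$, let Player~1 sample only $\{1,2\}$ and
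      $\{3,4\}$, with equal probability. Against each sequence the count keeps
      its distribution, so every action of Player~2 keeps its expected payoff.
\end{itemize}
Each change produces a second Nash equilibrium, for every $\gamma>0$.

\section{Unification with binary decisions}\label{sec:fisher}

\subsection{Main theorem on Fisher games}

In a Fisher game, Player~1 names a scenario and wins if she is right. Score a
win as $0$ and a loss as $-1$. Since $u_0(c)=c-1$, naming A with probability
$t$ has the same expected payoff as staking $t$ when $\gamma=0$. Thus the
Fisher game is the case $\gamma=0$ of Definition~\ref{def:game}, with stakes
read as guessing probabilities.

Let $k^*$ be the least integer with $\sum_{k\le k^*}(a_k+b_k)>1$, and put
\[
\nu^*=\frac{\sum_{k\ge k^*}b_k-\sum_{k<k^*}a_k}{a_{k^*}+b_{k^*}}
     =\frac{1-\sum_{k<k^*}(a_k+b_k)}{a_{k^*}+b_{k^*}}\in[0,1),
\qquad
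P^*_0=\frac{b_{k^*}}{a_{k^*}+b_{k^*}}.
\]
Let $h(t)\in[0,1]^{\K}$ be the threshold policy, equal to $1$ below $k^*$, to
$t$ at $k^*$, and to $0$ above $k^*$.

\begin{theorem}[Symmetric equilibrium]\label{thm:fisher}
The pair $(\sigma_1(h(\nu^*)),\sigma_2(P^*_0))$ is a Nash equilibrium of the
Fisher game.
\end{theorem}

\subsection{Unification of Fisher and Statistical games}

\begin{theorem}[Vanishing risk aversion]\label{thm:limit}
Let $K_A<K_B$ and $\nu^*\ne0$.\footnote{Both assumptions are made in
\cite{Konczer}, in Sections 2.4 and 5.5 respectively.} Then
$\K_{AB}\neq\emptyset$, and as $\gamma\to0$,
\[
P^*_\gamma\to P^*_0,\qquad q^*_\gamma\to h(\nu^*).
\]
In particular $q^*_{\gamma,k^*}\to\nu^*$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:fisher}.

\section{Future work and extension}

The crossing argument uses nothing about $a$ and $b$ beyond their being
probability vectors with overlapping supports, so it also applies to binomial
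weights. It does depend on the priors forming an interval, and three or more
scenarios would need a replacement for it. A second question, not pursued
here, is to list the parameters $(N,K_A,K_B,M,\gamma)$ for which equilibrium
does force uniform randomization.

\appendix

\section{Proof of the isoelastic equilibrium}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]\leavevmode

\medskip\noindent\textbf{Fixing the splitting ratios:}
Let $0<P<1$ and $k\in\K$. For $0<t<1$, the derivative
\[
\frac{d}{dt}f_{P,k}(t)=\frac{Pa_k}{t^\gamma}-\frac{(1-P)b_k}{(1-t)^\gamma}
\]
has the sign of $p'_k(P)-t$, even when $a_k$ or $b_k$ is zero. So $p'_k(P)$ is
the only maximizer of $f_{P,k}$ on $[0,1]$, and the maximum is finite. Summing
over $k$ gives
\begin{equation}\label{eq:strict}
U_\gamma(P)>P\,U_A(q)+(1-P)\,U_B(q)\qquad\text{for all } q\ne p'(P).
\end{equation}

\medskip\noindent\textbf{Finding the crossing:}
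For $k\notin\K_{AB}$, the ratio $p'_k(P)$ puts everything on the only possible
scenario, so $k$ contributes $0$ to both $U_A$ and $U_B$. For $k$ in the
nonempty set $\K_{AB}$, the ratio $p'_k$ is an increasing bijection of $(0,1)$
onto itself. Hence both utilities are negative and continuous in $P$, and
\begin{itemize}
\item $U_A(p'(P))$ is strictly increasing and tends to $0$ as $P\to1$;
\item $U_B(p'(P))$ is strictly decreasing and tends to $0$ as $P\to0$.
\end{itemize}
Their difference
\begin{equation}\label{eq:delta}
\Delta_\gamma(P)=U_A(p'(P))-U_B(p'(P))
\end{equation}
is therefore strictly increasing, negative near $0$ and positive near $1$. It
has exactly one zero $P^*$. Put $q^*=p'(P^*)$ and $v=U_A(q^*)=U_B(q^*)<0$. By
Lemma~\ref{lem:balance}, the strategies $\sigma_1^*=\sigma_1(q^*)$ and
$\sigma_2^*=\sigma_2(P^*)$ form an equilibrium with value $v$.

\medskip\noindent\textbf{The crossing is the minimum:}
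For any other $P\in(0,1)$ we have $p'(P)\ne q^*$, so \eqref{eq:strict} gives
\[
U_\gamma(P)>Pv+(1-P)v=v=U_\gamma(P^*).
\]
Also $U_\gamma(0)=U_\gamma(1)=0>v$. This proves (i) and (ii).

\medskip\noindent\textbf{Uniqueness:}
If $(\tau_1,\tau_2)$ is any equilibrium, then
\[
v=W(\sigma_1^*,\tau_2)\le W(\tau_1,\tau_2)\le W(\tau_1,\sigma_2^*)\le v,
\]
so equality holds throughout. Let $\tau_2$ select A with probability $P$. By
\eqref{eq:one}, Player~1 can earn $U_\gamma(P)$ against $\tau_2$. Hence
$U_\gamma(P)\le v$, which forces $P=P^*$. By \eqref{eq:two}, an action
$(S,\phi)$ earns at most $v$ against $\sigma_2^*$, with equality only if
$\phi(d)=q^*_{|d|}$ whenever $|d|\in\K$. Since $W(\tau_1,\sigma_2^*)=v$, this
holds $\tau_1$-almost surely, proving (iii).
\end{proof}

\section{Proofs for Fisher games}\label{app:fisher}

\subsection{The symmetric equilibrium}

\paragraph{Likelihood ratios:}
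The ratio $r_k=b_k/a_k\in[0,\infty]$ is nondecreasing on $\K$, and it is
strictly increasing on $\K_{AB}$ if $K_A<K_B$.

Indeed, if $K_A=K_B$ then $r_k=1$, so let $K_A<K_B$. Both ends of the integer
interval $\K_\theta=\{\max(0,N-M+K_\theta),\dots,\min(N,K_\theta)\}$ are
nondecreasing in $K_\theta$. Thus the counts with $r_k=0$ come first, and those
with $r_k=\infty$ come last. Between them lies $\K_{AB}$, where
\[
r_k=\prod_{i=0}^{k-1}\frac{K_B-i}{K_A-i}\;
    \prod_{j=0}^{N-k-1}\frac{M-K_B-j}{M-K_A-j}.
\]
Raising $k$ by one adds a factor greater than $1$ and removes a factor less
than $1$.

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
For $\gamma=0$, the function $f_{P^*_0,k}$ is affine, with slope
$(b_{k^*}a_k-a_{k^*}b_k)/(a_{k^*}+b_{k^*})$. By the monotonicity of $r_k$, this
slope is nonnegative below $k^*$, zero at $k^*$ and nonpositive above $k^*$.
So $h_k(t)$ maximizes $f_{P^*_0,k}$ for every $t$. Furthermore,
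\begin{equation}\label{eq:linear}
U_A(h(t))-U_B(h(t))=\sum_k(a_k+b_k)h_k(t)-1=(a_{k^*}+b_{k^*})(t-\nu^*).
\end{equation}
Lemma~\ref{lem:balance} therefore applies at $t=\nu^*$.
\end{proof}

\subsection{Fisher games as a limit case}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $\nu^*\ne0$,
\[
\sum_{k<k^*}(a_k+b_k)<1<\sum_{k\le k^*}(a_k+b_k).
\]
If $r_{k^*}=0$, then $b_k=0$ for all $k\le k^*$, and the right sum is at
most~$1$. If $r_{k^*}=\infty$, then $a_k=0$ for all $k\ge k^*$, and the left sum
is at least~$1$. Hence $k^*\in\K_{AB}$. It follows that $r_k<r_{k^*}$ for
$k<k^*$, and $r_k>r_{k^*}$ for $k>k^*$.

For $0<t<1$, let $P_{\gamma,t}$ be the prior at which $p'_{k^*}=t$. By
\eqref{eq:ratios},
\[
\frac{P_{\gamma,t}}{1-P_{\gamma,t}}=r_{k^*}\Bigl(\frac{t}{1-t}\Bigr)^{\gamma},
\qquad
p'_k(P_{\gamma,t})=\frac{t}{t+(1-t)(r_k/r_{k^*})^{1/\gamma}} .
\]
So $P_{\gamma,t}\to P^*_0$ and $p'(P_{\gamma,t})\to h(t)$ as $\gamma\to0$. The
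function $(\gamma,c)\mapsto u_\gamma(c)$ is continuous on
$[0,\frac12]\times[0,1]$, so \eqref{eq:delta} and \eqref{eq:linear} give
\[
\Delta_\gamma(P_{\gamma,t})\to(a_{k^*}+b_{k^*})(t-\nu^*).
\]
Now fix $0<s<\nu^*<t<1$. For small $\gamma$ we have
$\Delta_\gamma(P_{\gamma,s})<0<\Delta_\gamma(P_{\gamma,t})$, and monotonicity
yields
\[
P_{\gamma,s}<P^*_\gamma<P_{\gamma,t},\qquad
p'_k(P_{\gamma,s})\le q^*_{\gamma,k}\le p'_k(P_{\gamma,t})\quad(k\in\K).
\]
Letting $\gamma\to0$ and then $s,t\to\nu^*$ gives both limits.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} D.~Blackwell and M.~A. Girshick, \emph{Theory of Games and
Statistical Decisions}, Wiley, 1954.

\bibitem{GD} P.~D. Gr\"unwald and A.~P. Dawid, Game theory, maximum entropy,
minimum discrepancy and robust Bayesian decision theory, \emph{Ann. Statist.}
32 (2004), 1367--1433.

\bibitem{HL} J.~L. Hodges, Jr. and E.~L. Lehmann, Some problems in minimax
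point estimation, \emph{Ann. Math. Statist.} 21 (1950), 182--197.

\bibitem{Kamatsuka} A.~Kamatsuka, On hypothesis testing via a tunable loss,
arXiv:2208.13152, 2022.

\bibitem{Kelly} J.~L. Kelly, Jr., A new interpretation of information rate,
\emph{Bell System Tech. J.} 35 (1956), 917--926.

\bibitem{Konczer} J.~Konczer, Statistical Games: Playful approach to
statistics, arXiv:2402.15892, 2024.

\bibitem{Liao} J.~Liao, O.~Kosut, L.~Sankar and F.~du~Pin Calmon, Tunable
measures for information leakage and applications to privacy-utility tradeoffs,
\emph{IEEE Trans. Inform. Theory} 65 (2019), 8043--8066.

\bibitem{NP} J.~Neyman and E.~S. Pearson, On the problem of the most efficient
tests of statistical hypotheses, \emph{Phil. Trans. Roy. Soc. A} 231 (1933),
289--337.

\bibitem{Poor} H.~V. Poor, \emph{An Introduction to Signal Detection and
Estimation}, 2nd ed., Springer, 1994.

\bibitem{Sypherd} T.~Sypherd, M.~Diaz, J.~K. Cava, G.~Dasarathy, P.~Kairouz
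and L.~Sankar, A tunable loss function for robust classification: calibration,
landscape, and generalization, arXiv:1906.02314, 2019.

\bibitem{Vangala} S.~Vangala, Bayesimax theory: selecting priors by minimizing
total information, arXiv:2508.15976, 2025.

\bibitem{Wald} A.~Wald, \emph{Statistical Decision Functions}, Wiley, 1950.

\end{thebibliography}
\end{document}
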